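# Bounding the Noise Without Learning the Rule

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, classification noise, estimating the noise rate, $k$-CNF formulas, sample size, lower bounds

**Abstract.** This paper asks whether a learner must see enough examples to identify a rule before it can say how noisy those examples are. Angluin and Laird showed how to find an upper bound, less than one half, on the rate of classification noise, using about as many examples as identification takes. For $k$-CNF formulas over $n$ variables that number is of order $n^k$. We show that for fixed $k$, a fixed noise rate, and an arbitrary unknown distribution, $\Theta(n^{4k/5})$ examples are necessary and sufficient to find such a bound. The procedure runs in polynomial time. We also determine how the bound improves with more data. For $4/5<a<1$, the best bound obtainable from $n^{ak}$ examples is $1/2-n^{-(1-a)k+o(1)}$. In particular, noise rate $0$ can be told from rate $1/2$ with $O(n^{4k/5})$ examples, while telling it from rate $0.49$ takes $n^{k-o(1)}$. The lower bounds hold regardless of computation time.

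## 1. Introduction

Before investing in a large set of training examples, one would like to know whether their classifications can be trusted. Angluin and Laird (1988) observed that the examples themselves can settle this. Their algorithm E finds the rule that disagrees least with a sample, and turns its rate of disagreement into an upper bound on the rate of noise. A sample large enough for this is also large enough to learn from, so the check costs as much as the investment. We ask whether it has to.

Our contributions concern the domain of $k$-CNF formulas, for which Angluin and Laird gave a polynomial-time identification procedure. We give a procedure that bounds the noise from far fewer examples than identification requires, a lower bound that matches it within a constant factor, and a nearly exact relation between the size of the sample and the quality of the bound. The rest of this section states these results, gives two contrasting examples, and reviews earlier work.

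### 1.1 Bounding the rate of noise

Suppose an engineer inherits a test station that accepts or rejects manufactured units. A unit is defective if it has any of several unknown combinations of features, and the station reports the wrong verdict at some unknown rate. Units cannot be retested. Before collecting enough verdicts to discover the bad combinations, the engineer wants evidence that the station is better than a coin, and a guarantee of how much better.

Formally, fix $k\ge1$. Let $M=\Theta(n^k)$ be the number of clauses with at most $k$ literals over $n$ variables, including the empty clause, which is always false. The target $\phi_*$ is a conjunction of such clauses. For an assignment $a$, put $f(a)=+1$ if $a$ falsifies $\phi_*$, and $f(a)=-1$ otherwise.

An example consists of an assignment $a$, drawn from an unknown distribution $D$, and a label $y$. Independently for each example, $y=-f(a)$ with probability $\eta\le1/2$, and $y=f(a)$ otherwise. We call $\gamma=1-2\eta$ the *reliability*. Thus $\mathrm E[y\mid a]=\gamma f(a)$.

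A *bounding procedure* draws examples and outputs a number $b\ge0$, thereby asserting that $\eta\le(1-b)/2$. It is *sound* if
$$\Pr[b>\gamma]\le1/5$$
for every $D$, $\phi_*$, and $\gamma\in[0,1]$. For $0\le\beta<\gamma$, let $m(\gamma,\beta)$ be the least number of examples with which a sound procedure achieves
$$\Pr[b>\beta]\ge4/5$$
for every $D$ and $\phi_*$ when the reliability is $\gamma$. In particular, $m(\gamma,0)$ is the cost of finding any bound below $1/2$.

Requiring soundness at $\gamma=0$ is no restriction. For a bounded sample, $\Pr[b>\theta]$ is continuous in $\gamma$, and we may let first $\gamma$ and then $\theta$ tend to zero. A procedure such as E, which has no fixed sample size, is covered by stopping it after $m$ examples and outputting $0$ if it has not halted.

**Theorem 1** Fix $k\ge1$ and let $n\to\infty$.

(a) Uniformly for $M^{-1/25}\le\gamma\le1$,
$$m(\gamma,0)=\Theta\big((M/\gamma)^{4/5}\big).$$

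(b) For fixed $\gamma>0$, uniformly for $0\le\beta\le\gamma/10$,
$$m(\gamma,\beta)=\big(M^{4/5}+\beta M\big)\,M^{\pm o(1)}.$$

Both upper bounds are attained by a polynomial-time procedure that is told only $n$, $k$, and its sample size.

By comparison, identifying $\phi_*$ to a small constant error takes $\Omega(M)$ examples even without noise (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989). We prove the upper bounds in Section 2 and the lower bounds in Sections 3 and 4.

### 1.2 Two examples

Suppose every assignment drawn from $D$ has exactly one zero. Then $O(\sqrt n)$ examples are likely to contain any desired constant number of disjoint pairs of equal assignments. The product of the two labels in such a pair has mean $\gamma^2$, so $\gamma$ can be estimated to any fixed accuracy. Under a general distribution, however, assignments need not repeat.

Now replace $k$-CNF formulas by parity functions. With probability at least $15/16$, a sample of $n-4$ uniform assignments is linearly independent. For a random target their labels are then uniform, whatever the value of $\eta$. So no saving is possible for all domains at once, and any saving must come from the form of the rules.

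### 1.3 Related research

For a class of $N$ rules and fixed confidence, algorithm E uses $O(\gamma^{-2}\log(N/\gamma))$ examples and finds $\gamma$ within a constant factor. For $k$-CNF formulas $\log N=\Theta(M)$. Laird (1987) gives an efficient version for this domain, and Diochnos (2026) gives a recent exposition of the method. We know of no earlier procedure for this domain that uses $o(M)$ examples under every distribution.

Small samples are known to suffice under other assumptions. Dicker (2014) estimates the noise in Gaussian linear regression from a sublinear sample. Kong and Valiant (2018) extend this to unknown covariance and to a logistic model. They also show that, for halfspaces with unrestricted covariance, telling clean labels from random ones takes a linear number of examples.

Vadhan (2017) and Kothari and Livni (2018) relate the detection of nonrandom labels to learning, up to polynomial factors. Chen, Fei, and Patel (2024), building on Blais, Ferreira Pinto, and Harms (2021), show that testing from examples whether a function is a conjunction takes nearly $n$ examples. There the alternative is a deterministic function far from every conjunction. In our problem both alternatives obey the noise model, and Theorem 1(a) shows that this can change the exponent.

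Our procedure uses ideas from two-sample testing. The inner-product statistic is a variant of those of Bai and Saranadasa (1996) and Batu et al. (2000). The use of a preliminary sample to deal with frequent events follows Batu et al. and Diakonikolas and Kane (2016). Canonne et al. (2017) obtain the exponent $3/4$ for comparing two distributions with independent coordinates, whereas our lower bound relies on dependence among the coordinates. The exponent $4/5$ also arises, by a different argument, in comparing distributions on the line (Diakonikolas, Kane, & Nikishkin, 2015). Matching moments, as we do in Section 4, is a standard route to nearly linear lower bounds (Raskhodnikova et al., 2009).

## 2. Bounding the noise from few examples

### 2.1 Motivation for the procedure E′

Number the clauses $1,\dots,M$, and call a clause *relevant* if it occurs in $\phi_*$. Let $v_0(a)\in\{0,1\}^M$ indicate which clauses $a$ falsifies. Put $p=\mathrm E[v_0(a)]$ and $\mu=\mathrm E[y\,v_0(a)]$. Then
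$$|\mu_i|\le\gamma p_i,\quad\text{with equality if clause } i \text{ is relevant.}\tag{1}$$
If $\phi_*$ is falsified with constant probability, it follows that $\|\mu\|^2$ is at least of order $\gamma^2/M$. We can estimate $\|\mu\|^2$ without locating any relevant clause.

The obstacle is the variance caused by frequently falsified clauses. Suppose we delete every clause falsified in a preliminary sample of size $m$. The survivors have $p_i$ of order at most $1/m$, and a typical assignment falsifies $O(M/m)$ of them. The error of the estimate then turns out to be of order $M/m^{5/2}$. This falls below $\gamma^2/M$ when $m$ exceeds $(M/\gamma)^{4/5}$. Moreover, (1) now gives $\|\mu\|^2=O(\gamma^2M/m^2)$, so the estimate yields a lower bound on $\gamma$ of order $\gamma m/M$.

The deletion might remove the relevant clauses too. We therefore delete in two rounds, and precede each by a test that succeeds whenever that round is likely to do harm.

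### 2.2 Concise description of E′

Given $m$, define
$$\Lambda=\ln(200M),\qquad r_1=\Big\lceil m\min\{1,\sqrt{m/M}\}\Big\rceil,\qquad r_2=m,\qquad \sigma_j=\frac{1000M}{m\,r_j^{3/2}}.$$
Table 1 gives the procedure. It draws at most $7m$ examples and performs $O(mM)$ arithmetic operations.

*Table 1.* The procedure E′.

1. Draw $m$ examples. Let $N_i$ be the number that falsify clause $i$, and let $Y_i$ be the sum of their labels. Set
$$b_0=\max_{i:N_i>0}\frac{|Y_i|-\sqrt{2\Lambda N_i}}{N_i}.$$
2. (Round $j$) For $j=1,2$:
   - 2.1 Draw $r_j$ examples. Delete each clause $i$ such that $v_{j-1}(a)_i=1$ for one of them.
   - 2.2 For any $a$, obtain $v_j(a)$ from $v_{j-1}(a)$ by setting the deleted coordinates to zero. If more than $10^4M/r_j$ ones remain, set $v_j(a)=0$ instead.
   - 2.3 Draw two samples of $m$ examples each. Let $R_j$ be the inner product of the two sample averages of $y\,v_j(a)$.
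   - 2.4 Set $b_j=r_j\sqrt{\max\{R_j-110\sigma_j,\,0\}/(150M)}$.
3. Output $b=\max\{b_0,b_1,b_2\}$.

### 2.3 Proof of correctness of E′

**Theorem 2** There are absolute constants $C_0,c_0>0$ such that, for every $D$ and $\phi_*$, each of the following holds with probability at least $0.9$.

(a) $b\le\gamma$.

(b) If $C_0(M/\gamma)^{4/5}\le m\le c_0\gamma^4M/\Lambda^2$, then $b\ge c_0\gamma m/M$.

(c) If $m\ge C_0M\Lambda/\gamma^2$, then $b\ge\gamma/8$.

There are three possible sources of failure:

- Some sum $Y_i$ may be far from its mean.
- The estimate $R_j$ may be inaccurate.
- A round may discard too many occurrences of relevant clauses.

We treat these in three lemmas. Let $p^{(j)}=\mathrm E[v_j(a)]$, and let $Q_j$ be the sum of $(p^{(j)}_i)^2$ over the relevant clauses. Let $\kappa_j$ be the probability that $v_j(a)$ has a one at some relevant clause. Statements about a round are conditional on the earlier rounds.

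**Lemma 1** With probability at least $0.99$, $b_0\le\gamma$. Furthermore, $b_0\ge\gamma/8$ with probability at least $0.98$ in each of these cases:

(i) $\kappa_0<1/4$ and $m\ge512\Lambda/\gamma^2$;

(ii) some relevant clause has $p^{(0)}_i\ge64\Lambda/(\gamma^2m)$.

PROOF: Condition on the assignments. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every $Y_i$ is within $\sqrt{2\Lambda N_i}$ of its mean. That mean has absolute value at most $\gamma N_i$, which proves the first claim.

In case (i), $\mathrm E f(a)<-1/2$. So the sample average of $f$ is at most $-1/4$, except with probability $e^{-m/32}<0.01$. The empty clause then gives $b_0\ge\gamma/4-2\sqrt{2\Lambda/m}\ge\gamma/8$.

In case (ii), the Chernoff bound gives $N_i\ge32\Lambda/\gamma^2$, except with probability $e^{-8\Lambda}<0.01$. The conditional mean of $Y_i$ is $\gamma N_i$, so $b_0\ge\gamma-2\sqrt{2\Lambda/N_i}\ge\gamma/2$. ■

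**Lemma 2** With probability at least $0.98$, both of the following hold: $b_j\le\gamma$; and if $\gamma^2Q_j\ge880\sigma_j$, then $b_j\ge\gamma r_j\sqrt{Q_j/(600M)}$.

PROOF: Write $r=r_j$ and $\sigma=\sigma_j$. A clause with $p_i^{(j-1)}=q$ survives step 2.1 with probability at most $e^{-rq}$, and $q^2e^{-rq}\le r^{-2}$. By Markov's inequality, with probability at least $0.99$,
$$\|p^{(j)}\|^2\le100M/r^2.\tag{2}$$
Assume (2). Let $\Sigma=\mathrm E[v_j(a)v_j(a)^{\mathsf T}]$ and $\mu=\mathrm E[y\,v_j(a)]$. For independent assignments $a,a'$, step 2.2 ensures that
$$\operatorname{tr}\Sigma^2=\mathrm E\big[(v_j(a)\cdot v_j(a'))^2\big]\le\frac{10^4M}{r}\,\|p^{(j)}\|^2\le(m\sigma)^2.$$
The covariance matrix $\Sigma_0$ of $y\,v_j(a)$ satisfies $0\preceq\Sigma_0\preceq\Sigma$. The statistic $R_j$ has mean $\|\mu\|^2$ and variance
$$\frac{2\mu^{\mathsf T}\Sigma_0\mu}{m}+\frac{\operatorname{tr}\Sigma_0^2}{m^2}\le2\sigma\|\mu\|^2+\sigma^2.$$
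By Chebyshev's inequality, with probability at least $0.99$,
$$\big|R_j-\|\mu\|^2\big|\le10\sqrt{2\sigma}\,\|\mu\|+10\sigma\le\tfrac12\|\mu\|^2+110\sigma.$$
Relation (1) also holds for $v_j$, so $\gamma^2Q_j\le\|\mu\|^2\le100\gamma^2M/r^2$. Therefore
$$\tfrac12\gamma^2Q_j-220\sigma\le R_j-110\sigma\le150\gamma^2M/r^2,$$
and both claims follow. ■

**Lemma 3** Suppose that $r_jQ_{j-1}\le10^{-4}$, or that $r_jp_i^{(j-1)}\le10^{-4}$ for every relevant clause. Then $\kappa_j\ge\kappa_{j-1}-0.02$ with probability at least $0.98$.

PROOF: Write $r=r_j$ and $p=p^{(j-1)}$. Let $q_i$ be the probability that $i$ is the first relevant clause at which $v_{j-1}(a)$ has a one. Then $q_i\le p_i$ and $\sum q_i\le1$. The expected loss from deleting clauses is at most $\sum q_i\,rp_i$, which is at most $10^{-4}$ under either hypothesis.

After the deletion, the expected number of ones in a fresh example is at most $\sum p_ie^{-rp_i}\le M/r$. So the expected loss from replacing vectors by zero is also at most $10^{-4}$. By Markov's inequality, each loss exceeds $0.01$ with probability at most $0.01$. ■

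PROOF OF THEOREM 2: Part (a) follows from Lemmas 1 and 2. For (c), either $\kappa_0<1/4$ or some relevant clause has $p^{(0)}_i\ge1/(4M)$, and Lemma 1 applies in both cases.

For (b), take $C_0$ large and $c_0$ small. The hypothesis gives $M^{4/5}\le m\le M$ and $\Lambda/\gamma^2\le\sqrt{c_0M/m}$. Hence $m\ge512\Lambda/\gamma^2$, and
$$r_1\cdot\frac{64\Lambda}{\gamma^2m}\le128\sqrt{c_0}\le10^{-4}.\tag{3}$$
Since $r_1\ge m^{3/2}M^{-1/2}$ and $m\le M$, we also have
$$880\max\{m\sigma_1,\,M\sigma_2\}\le880\cdot1000\,M^2m^{-5/2}\le10^{-4}\gamma^2.\tag{4}$$
If either case of Lemma 1 holds, we are done. Otherwise $\kappa_0\ge1/4$, and (3) with Lemma 3 gives $\kappa_1\ge0.23$.

CASE: $Q_1\ge10^{-4}/m$. By (4) and Lemma 2, $b_1\ge\gamma m/(2500M)$.

CASE: $Q_1<10^{-4}/m$. Lemma 3 gives $\kappa_2\ge0.21$. By the Cauchy–Schwarz inequality, $Q_2\ge\kappa_2^2/M\ge1/(25M)$. By (4) and Lemma 2, $b_2\ge\gamma m/(125M)$.

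The total probability of failure is at most $0.08$. ■

The upper bounds in Theorem 1 follow. When $\gamma\ge M^{-1/25}$ and $n$ is large, $m=\lceil C_0(M/\gamma)^{4/5}\rceil$ lies in the range of part (b). For fixed $\gamma$, part (b) gives $m(\gamma,\beta)=O(M^{4/5}+\beta M)$ unless $\beta=\Omega(\Lambda^{-2})$. In that case part (c) gives $O(M\Lambda)=O(\beta M\Lambda^3)$.

Like E, the procedure can be run without choosing a sample size in advance. At stage $\ell=1,2,\dots$, take the median of $O(\log(2\ell/\delta))$ runs with $m=2^\ell\lceil M^{4/5}\rceil$, and stop at the first positive median. For every $\gamma>0$, this returns $0<b\le\gamma$ with probability at least $1-\delta$. For fixed $\gamma$ and $\delta$ it does so within $O(M^{4/5})$ examples.

## 3. How many examples does any bound require?

The procedure E′ works because two examples that falsify the same relevant clause tend to have the same label. For the lower bound we hide such coincidences among many irrelevant ones. From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $k$ and on the parameters $r$ and $\alpha$ introduced below. We write $[t]=\{1,\dots,t\}$ and $f_T=\prod_{j\in T}f_j$.

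### 3.1 Building formulas from gadgets

A *gadget* of width $s$ is a distribution on pairs $(x,f)\in\{0,1\}^s\times\{\pm1\}$, together with two disjoint sets of coordinates, $S_+$ and $S_-$. We require that $x$ always have a one in $S_f$ and none in $S_{-f}$. We call the coordinates *columns*.

A *random gadget* is a distribution on gadgets of a common width. To draw $t$ examples from it, choose one gadget and sample it $t$ times independently. For nonempty $A\subseteq[t]$, let $V_A$ be the number of columns that equal one in precisely the examples indexed by $A$. The vector $V$ is the *view* of these examples.

A random gadget yields a random pair $(D,\phi_*)$ as follows. Put $B=\lfloor n/(ks)\rfloor$, and name $kBs$ of the variables $z_{i,u,q}$, for $i\in[k]$, $u\in[B]$, and $q\in[s]$. For each *address* $\mathbf u=(u_1,\dots,u_k)\in[B]^k$ and each $i\in[k]$, choose an independent gadget $G_{\mathbf u,i}$ and permute its columns uniformly at random.

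- To sample from $D$, choose a uniform address $\mathbf u$ and draw $(x^i,f^i)$ from $G_{\mathbf u,i}$, independently for each $i$. Set $z_{i,u_i,q}=0$ whenever $x^i_q=1$, and set all other variables to $1$.
- The formula $\phi_*$ contains the clause $\bigvee_i z_{i,u_i,q_i}$ for every address $\mathbf u$, every choice of signs $e_i$ with $\prod e_i=+1$, and every choice of columns $q_i$ from the sets $S_{e_i}$ of the gadgets $G_{\mathbf u,i}$.

**Lemma 4** An assignment drawn in this way has $f(a)=\prod_i f^i$. Given the addresses of all the examples, the groups of examples at different addresses are independent. Each group can be generated from its $k$ views and its labels by a random process that does not depend on the gadgets or on $\gamma$.

PROOF: A clause built for an address $\mathbf u'\ne\mathbf u$ contains a variable with $u_i'\ne u_i$, and so is satisfied. A clause built for $\mathbf u$ is falsified exactly when $x^i_{q_i}=1$ for all $i$. Such columns $q_i\in S_{e_i}$ exist exactly when $e_i=f^i$ for all $i$. This proves the first claim.

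Different addresses use independent gadgets. After the random permutation, the $t\times s$ matrix of examples from one gadget is uniform among the matrices with the same view, whatever the labels. ■

### 3.2 Masking a gadget

We next add irrelevant columns that blur the view. Fix an integer $r\ge4$. For $h\ge2$, let $\pi_h$ be the distribution on $\{1,\dots,h-1\}$ with $\pi_h(j)$ proportional to $(j(h-j))^r$. Lemma 8 in the Appendix records its smoothness.

A *mask* of order $r$ and integer size $H$ has levels $\ell=1,2,\dots$. At level $\ell$ every example receives an independent uniform color from $[2^\ell]$. Put $h_\ell=\lfloor H2^{-(r+1)\ell}\rfloor$. If $h_\ell\ge2$, then for every nonempty set $Z$ of at most $r$ colors we add $N_{\ell,Z}$ identical columns, equal to one when the color lies in $Z$. The numbers $N_{\ell,Z}$ are drawn independently from $\pi_{h_\ell}$ when the gadget is chosen.

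Level $\ell$ adds at most $2^{r\ell}h_\ell\le H2^{-\ell}$ columns. We pad with zero columns so that exactly $H$ are added.

**Lemma 5** Draw $t\ge1$ examples from a masked random gadget, and let $V$ be their view before masking. There is a random variable $F$, independent of $(V,f_1,\dots,f_t)$ and with a law depending only on the mask and $t$, that determines an integer $h\in[0,H]$ with these properties.

(a) Given $F$ with $h\ge2$, the masked view equals $W=V+N$ plus a vector determined by $F$. Here $N_A=0$ for $|A|>r$. The other $N_A$ have law $\pi_h$ and are independent of one another and of $(V,f_1,\dots,f_t)$.

(b) $\mathrm E[(h+1)^{-r}]\le Ct^CH^{-r}$.

PROOF: Let $\ell_*$ be the first level at which the $t$ colors are distinct, and let $h=h_{\ell_*}$. Let $F$ consist of all the colors and all the numbers $N_{\ell,Z}$, except those for which $\ell=\ell_*$ and every color in $Z$ occurs. The excepted sets $Z$ correspond one-to-one to the nonempty sets $A\subseteq[t]$ with $|A|\le r$. This gives (a).

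Let $\ell_0=\lceil2\log_2t\rceil$. At level $\ell_0+j$ a color repeats with probability at most $2^{-j}$. The levels are independent, so $\Pr[\ell_*>\ell_0+j]\le2^{-j(j+1)/2}$. Since $h+1\ge H2^{-(r+1)\ell_*}$, summing over $j$ gives (b). ■

### 3.3 The lower bound

**Theorem 3** For large $n$ and $n^{-k/4}\le\gamma\le1$, we have $m(\gamma,0)\ge c\,(n^k/\gamma)^{4/5}$.

The proof uses a very simple gadget. The sets $S_+$ and $S_-$ have $H$ columns each, $f$ is uniform, and $x$ has a single one, placed uniformly in $S_f$. We add a mask of order $4$ and size $H$, so that $s=3H$. For $t$ examples and nonempty $T\subseteq[t]$, let $\rho_T$ be the conditional mean of $f_T$ given $F$ and the masked view.

**Lemma 6** If $|T|=1$, then $\rho_T=0$. In all cases $\mathrm E[\rho_T^2]\le C^tH^{-4}$.

PROOF: Partition the examples according to which column of $S_+\cup S_-$ they select. Call this partition $\Pi$; then $V$ is the indicator vector of its parts. Negating every $f_j$ preserves the joint law of $\Pi$ and the $f_j$, which proves the first claim.

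Let $\Pi_0$ be the partition into singletons. Call a partition *large* if some part has at least five elements. Whatever the values $f_j$,
$$\Pr[\Pi\ne\Pi_0]\le t^2/H,\qquad\Pr[\Pi\text{ is large}]\le t^5/H^4.\tag{5}$$

Fix $F$ with $h\ge2$. Let $P_\Pi$ be the law of $W$ given $\Pi$, and write $P_0=P_{\Pi_0}$. Define $\|g\|_0^2=\sum g(w)^2/P_0(w)$, where the sum is over the support of $P_0$.

If $\Pi$ is large, then $P_\Pi$ and $P_0$ have disjoint supports, and $\|P_\Pi-P_0\|_0=1$. Otherwise $P_\Pi$ is obtained from the product distribution $P_0$ by shifting at most $2t$ of its random coordinates by $\pm1$. By Lemma 8, it then has mass at most $Cth^{-5}$ outside the support of $P_0$, and
$$\|P_\Pi-P_0\|_0^2\le(1+Ch^{-2})^{2t}-1+Cth^{-5}\le C^th^{-2}.$$

Let $P_\pm$ be the law of $W$ given $f_T=\pm1$. Each is a mixture of the $P_\Pi$ with weights satisfying (5). Since $h\le H$, the triangle inequality gives
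$$\|P_\pm-P_0\|_0\le\frac{t^2}{H}\cdot\frac{C^t}{h}+\frac{t^5}{H^4}\le C^th^{-2}.$$
Likewise $P_\pm$ has mass at most $C^th^{-4}$ outside the support of $P_0$. On that support, $(\sqrt{P_\pm}-\sqrt{P_0})^2\le(P_\pm-P_0)^2/P_0$. Hence
$$\sum_w\big(\sqrt{P_\pm}-\sqrt{P_0}\big)^2\le C^th^{-4}.$$
The two values of $f_T$ are equally likely given $F$, so
$$\mathrm E[\rho_T^2\mid F]=\sum_w\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum_w\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le C^t(h+1)^{-4}.$$
The final bound is trivial when $h<2$. Lemma 5(b) completes the proof. ■

PROOF OF THEOREM 3: Build $(D,\phi_*)$ from this random gadget and draw $m\le B^k$ examples. We compare reliability $\gamma$ with reliability $0$. Reveal the addresses, the masked views, and the variables $F$. Their joint law is the same in both cases.

Consider an address with $t$ examples. At reliability $0$ their labels are uniform. At reliability $\gamma$ the conditional mean of $y_T$ is $\gamma^{|T|}\prod_{i=1}^k\rho_T^{(i)}$, where the $k$ factors come from independent gadgets. Kullback–Leibler divergence is at most chi-squared divergence. By Parseval's identity and Lemma 6, the expected divergence of these labels from uniform is therefore at most
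$$\sum_{T\ne\emptyset}\gamma^{2|T|}\big(\mathrm E[\rho_T^2]\big)^k\le\gamma^4C^tH^{-4k}.$$
The number $t$ is binomial with mean at most $1$, so $\mathrm E[C^t]\le e^C$. By Lemma 4, the divergence for the whole sample is at most
$$CB^k\gamma^4H^{-4k}\le Cn^k\gamma^4H^{-5k}.$$

Take $H=\lceil C_1(n^k\gamma^4)^{1/(5k)}\rceil$, with the constant $C_1$ large enough to make this at most $1/2$. By Pinsker's inequality the two samples are within total variation distance $1/2$. A successful sound procedure would make the probabilities of $b>0$ differ by at least $3/5$. Thus $m(\gamma,0)>B^k\ge c\,(n^k/\gamma)^{4/5}$. ■

## 4. How good can the bound be?

The bound that E′ obtains from $O(M^{4/5})$ examples may be as weak as $1/2-\Theta(M^{-1/5})$. We now show that it cannot be improved much more quickly than Theorem 2 improves it.

**Theorem 4** Fix $0<\alpha<1$. For all $0<\beta<\gamma\le1$ there are two random choices of $(D,\phi_*)$ with the following property. Samples of size $m\le(\beta/\gamma)\,n^{k(1-\alpha)}$, drawn from the first at reliability $\gamma$ and from the second at reliability $\beta$, are at total variation distance $o(1)$, uniformly in $\beta$ and $\gamma$. Consequently, for large $n$,
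$$m(\gamma,\beta)>(\beta/\gamma)\,n^{k(1-\alpha)}.$$

For larger samples the coincidences can no longer be hidden. Instead we make a noisy gadget imitate a noiseless one.

### 4.1 Matching a noiseless gadget with a noisy one

**Lemma 7** For every $r$ there is a constant $C$ such that, for all $0<\theta\le1$ and all integers $d\ge C/\theta$, there are random gadgets $G_1$ and $G_2$, of equal width at most $Cd$, with the following property. Draw $r$ examples. For $G_1$ let $y_j=f_j$. For $G_2$ let $y_j$ be $f_j$ times an independent sign of mean $\theta$. Then $\mathrm E[y_T\,P(V)]$ is the same for both, for every $T\subseteq[r]$ and every polynomial $P$ of degree less than $r$.

PROOF: Let $K_A=\sum_{A'\supseteq A}V_{A'}$ be the number of columns equal to one in all the examples of $A$. The map from $V$ to $K$ is linear and invertible, so it suffices to treat monomials in $K$.

A *template* consists of a finite probability space $\Omega$, a function $g:\Omega\to\mathbb R$, and a weight $\lambda_Z\ge0$ for each $Z\subseteq\Omega$. Draw independent points $\omega_1,\dots,\omega_r$, and let $U_A$ be the total weight of the sets $Z$ that contain $\omega_j$ for all $j\in A$. The *profile* of the template is the finite vector of numbers
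$$\mathrm E\Big[\prod_{j\in T}g(\omega_j)\prod_AU_A^{a_A}\Big],\qquad T\subseteq[r],\quad\sum_Aa_A<r,$$
where the $a_A$ are nonnegative integers.

Let $\mathcal A$ be the affine hull of the profiles of templates with $|g|\le1$. Then every profile lies in $\mathcal A$. To see this, replace $g$ by $\tau g$. An affine function that vanishes on $\mathcal A$, evaluated at the resulting profile, is a polynomial in $\tau$ that vanishes for all small $\tau$. It therefore vanishes at $\tau=1$.

Choose templates with $|g|\le1$ whose profiles are the vertices of a simplex of full dimension in $\mathcal A$. This choice depends only on $r$. From each chosen template we build two gadgets. Both draw $\omega\in\Omega$ and have, for every $Z$, exactly $\lfloor\lambda_Zd\rfloor$ columns indicating whether $\omega\in Z$.

- The first draws $f$ with mean $\theta g(\omega)$. It has additional sets $S_+$ and $S_-$ of $d$ columns each, and places a single one uniformly in $S_f$.
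- The second draws $f$ with mean $g(\omega)$. Its sets $S_+$ and $S_-$ are single additional columns, indicating $f=+1$ and $f=-1$.

Each gadget is itself a template on its set of outcomes. Give every column weight $1/d$, and use the function $f/\theta$ for the first gadget and $f$ for the second. In both cases the entries of the profile are
$$\theta^{-|T|}\,\mathrm E\Big[y_T\prod_A(K_A/d)^{a_A}\Big].\tag{6}$$
We claim that both profiles are within $O(1/(\theta d))$ of the profile of the original template. For the second gadget this holds because $K_A/d=U_A+O(1/d)$.

For the first gadget, condition on $\omega_1,\dots,\omega_r$. Then $K_A/d=U'_A+J_A/d$, where $U'_A=U_A+O(1/d)$ is fixed and $J_A$ indicates that all examples in $A$ select the same additional column. Expand the product in (6). The term containing no $J_A$ gives the original profile, up to $O(1/d)$.

In any other term, merge the overlapping sets $A$ whose indicators occur into disjoint components $\Gamma$. The product of these indicators is $\prod_\Gamma J_\Gamma$, and there is at least one factor $1/d$ for each component. The expectation factors over the components and the remaining examples. Each remaining example in $T$ contributes $|\mathrm Ef_j|/\theta\le1$. Each component, together with one factor $1/d$, contributes in absolute value at most
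$$d^{-1}\theta^{-|\Gamma|}\Pr[J_\Gamma=1]\le d^{-1}\theta^{-|\Gamma|}d^{1-|\Gamma|}=(\theta d)^{-|\Gamma|}.$$
This proves the claim.

The profiles of the first gadgets thus lie in $\mathcal A$ and approach the vertices of the simplex as $\theta d$ grows. Once $\theta d$ exceeds a constant, their convex hull contains the center of the simplex. The same holds for the second gadgets. Let $G_1$ and $G_2$ be mixtures whose average profiles equal that center, padded with zero columns to equal width. By (6), they have the required property. ■

### 4.2 Proof of Theorem 4

Put $\theta=(\beta/\gamma)^{1/k}$. We may assume that $m\ge1$, so that $\theta\ge n^{\alpha-1}$. Fix an integer $r>\max\{4,2k/\alpha\}$. Take $G_1$ and $G_2$ from Lemma 7 with $d=\lceil C/\theta\rceil$, and give each a mask of order $r$ and size $H=\lceil dn^{\alpha/2}\rceil$.

We first compare $r$ examples from the two masked gadgets. Fix $F$ with $h\ge2$, and let $\nu$ be the law of $N$ in Lemma 5. Every coordinate of $N$ now has law $\pi_h$. Let $1+\Delta_A$ be the operator that shifts coordinate $A$ by one. For a sign vector $e$,
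$$\Pr[y=e,\;W=\cdot\,]=\mathrm E\Big[\mathbf 1(y=e)\prod_A(1+\Delta_A)^{V_A}\Big]\nu.\tag{7}$$
List the factors of the product as $1+\Delta_1,\dots,1+\Delta_L$, where $L\le Cd$, and write $\Delta_I=\prod_{i\in I}\Delta_i$. Classifying the subsets of size at least $r$ by their $r$ smallest elements gives
$$\prod_{i=1}^L(1+\Delta_i)=\sum_{|I|<r}\Delta_I+\sum_{|I|=r}\Delta_I\prod_{i>\max I}(1+\Delta_i).$$

The first sum equals the sum of $\prod_A\binom{V_A}{a_A}\Delta_A^{a_A}$ over all $a$ with $\sum a_A<r$. Its coefficients are polynomials in $V$ of degree less than $r$. Since $\mathbf 1(y=e)$ is a linear combination of the $y_T$, Lemma 7 shows that this sum contributes equally to (7) for the two gadgets.

By Lemma 8(c), the second sum applied to $\nu$ has $\ell_1$ norm at most $CL^rh^{-r}$. So, given $F$, the two laws of the masked view and $y$ are within total variation distance $Cd^r(h+1)^{-r}$. This bound is trivial for $h<2$. By Lemma 5(b), the unconditional distance is at most
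$$C(d/H)^r\le Cn^{-\alpha r/2}.\tag{8}$$
The same bound holds for fewer than $r$ examples, because their view is a function of the view of all $r$.

Now build $(D,\phi_*)$ from each masked random gadget. Label an example by the product of its $k$ values $y$ and an independent sign of mean $\gamma$. By Lemma 4, this is classification noise with reliability $\gamma$ for $G_1$, and with reliability $\gamma\theta^k=\beta$ for $G_2$.

The width is at most $Cn^{\alpha/2}/\theta$. Hence $B\ge c\,\theta n^{1-\alpha/2}$ and $m/B^k\le Cn^{-k\alpha/2}$. Since $m\le n^k$, the probability that some address receives more than $r$ examples is at most $m(m/B^k)^r=o(1)$. If none does, apply (8) to each of the at most $km$ gadgets used. By Lemma 4, the two samples are then within distance $Cn^{k-\alpha r/2}=o(1)$.

Finally, a sound procedure outputs $b>\beta$ with probability at most $1/5$ on the second sample. It therefore cannot do so with probability $4/5$ on the first. ■

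Since $m(\gamma,\beta)\ge m(\gamma,0)$, Theorems 3 and 4 give the lower bounds in Theorem 1.

## 5. Remarks

For $k$-CNF formulas, showing that the labels carry information is much cheaper than learning the rule, while measuring their reliability within a constant factor is nearly as expensive. Below order $M^{4/5}$ examples no bound can be guaranteed. At that size the reliability that can be certified jumps to about $M^{-1/5}$, and thereafter it grows almost in proportion to the sample.

The procedure E′ uses no special property of clauses. It applies to conjunctions or disjunctions of any $M$ efficiently computable predicates, and hence to $k$-DNF formulas. The lower bounds use only monotone formulas, so for $k=1$ they hold for products of positive literals.

Two questions remain. We have not determined $m(\gamma,0)$ for $\gamma<M^{-1/25}$. And because Lemma 7 gives no explicit dependence on $r$, we do not know whether the factor $M^{\pm o(1)}$ in Theorem 1(b) can be replaced by a power of $\log M$.

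## References

Angluin, D., & Laird, P. (1988). Learning from noisy examples. *Machine Learning*, *2*, 343–370.

Bai, Z., & Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. *Statistica Sinica*, *6*, 311–329.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., & White, P. (2000). Testing that distributions are close. *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Blais, E., Ferreira Pinto, R., Jr., & Harms, N. (2021). VC dimension and distribution-free sample-based testing. *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:2012.03923.

Canonne, C. L., Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Testing Bayesian networks. *Proceedings of the Conference on Learning Theory*.

Chen, X., Fei, Y., & Patel, S. (2024). Distribution-free testing of decision lists with a sublinear number of queries. *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:2404.11103.

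Diakonikolas, I., & Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Diakonikolas, I., Kane, D. M., & Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, *101*, 269–284.

Diochnos, D. I. (2026). *Fundamentals for binary classification under label noise*. arXiv:2611.25372.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, *82*, 247–261.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*. arXiv:1805.01626.

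Kothari, P. K., & Livni, R. (2018). Improper learning by refuting. *Proceedings of the Innovations in Theoretical Computer Science Conference*.

Laird, P. (1987). *Learning from good data and bad*. Doctoral dissertation, Yale University.

Raskhodnikova, S., Ron, D., Shpilka, A., & Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, *39*, 813–842.

Vadhan, S. (2017). On learning vs. refutation. *Proceedings of the Conference on Learning Theory*.

## Appendix: A smoothing lemma

Extend $\pi_h$ by zero to all the integers, and let $\Delta\pi_h(j)=\pi_h(j-1)-\pi_h(j)$.

**Lemma 8** For $r\ge4$ and $h\ge2$:

(a) $\pi_h(1)=\pi_h(h-1)\le Ch^{-r-1}$;

(b) $\sum_{0<j<h}\pi_h(j\pm1)^2/\pi_h(j)\le1+Ch^{-2}$, for either choice of sign;

(c) $\|\Delta^q\pi_h\|_1\le Ch^{-q}$ for $0\le q\le r$.

PROOF: Let $\psi(u)=(u(1-u))^r$ on $[0,1]$, and let $\psi$ be zero elsewhere. Then $\pi_h(j)=\psi(j/h)/Z$, where $Z=\sum_j\psi(j/h)\ge ch$. This gives (a).

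For (b), let $0<j<h$ and $l=\min\{j,h-j\}$. We have
$$\frac{\pi_h(j\pm1)}{\pi_h(j)}=\Big(1\pm\frac1j\Big)^r\Big(1\mp\frac1{h-j}\Big)^r,$$
which differs from $1$ by at most $C/l$. Also $\pi_h(j)\le Cl^2/h^3$. Hence
$$\sum_{0<j<h}\frac{(\pi_h(j\pm1)-\pi_h(j))^2}{\pi_h(j)}\le Ch^{-2}.$$
Expanding the square and using $\sum_{0<j<h}\pi_h(j\pm1)\le1$ gives (b).

For (c), the derivatives of $\psi$ of order less than $r$ are Lipschitz on the whole line. So its $q$th differences with step $1/h$ are $O(h^{-q})$. At most $h+r$ of the differences in question are nonzero, and dividing by $Z$ gives (c). ■
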